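# How long can a planner stay undecided? Multiple optimal plans in economic models governed by DDEs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider finite horizon control problems governed by a scalar linear delay differential equation (DDE) with state-control constraints. The objective is $C^2$ and has negative second derivative in the control, but it need not be concave in the state. We ask how long two optimal plans can coincide before they separate. We assume that state and control have memories of different lengths and, if the control has the longer one, that the mixed derivative of the objective never vanishes.

Distinct interior optimal plans separate before the maximal delay $R$ has elapsed, and no later than the time $\tau_*$ at which the closed reachable spaces stop growing. If the impulse response is nonnegative and the horizon is long, every waiting time below $\tau_*$ occurs for some time-dependent objective. If only one variable is delayed, then $\tau_*=R$ for every delay measure. At states whose optimal plans are all interior, uniqueness is equivalent to differentiability of the value function. In contrast, for suitable objectives, an arbitrarily short pause in investment produces an open set of states with two optimal plans on which the value function is differentiable.

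**Key words:** delay differential equation, vintage models, indifference points, Beurling–Malliavin theorem.

## 1 Introduction

Our starting point is the family of economic and demographic problems studied by Fabbri (2006). A scalar stock obeys a linear DDE with delay in the state and in the control, and the control is bounded by functions of the stock. The objective may couple the two variables and need not be concave. One reason given there for using viscosity solutions is that such problems can have several optimal plans and a value function with kinks.

We ask when the choice among these plans has to be made. *Can two optimal plans prescribe the same investment for a while and then separate? If so, for how long?*

We work under Hypotheses 3.1–3.3: unequal memories, a smooth objective with $L_{uu}<0$, and $L_{yu}\ne0$ if the control has the longer memory. A plan is *interior* if the constraints are slack almost everywhere. The results are the following.

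- Distinct interior optimal plans coincide for less than the delay $R$, and for at most a controllability time $\tau_*$ of the state equation (Theorem 5.2).
- If the impulse response is nonnegative and the horizon is long, each waiting time in $[0,\tau_*)$ occurs for some time-dependent objective (Theorem 6.1).
- If only the control or only the state is delayed, then $\tau_*=R$, with no regularity assumption on the delay measure (Theorem 4.6).
- Among states with only interior optimal plans, uniqueness fails exactly at the kinks of the value function, which form a meagre set (Theorem 5.3). Without interiority it can fail on an open set containing no kink (Theorem 6.3).

**On indifference states** States with several optimal plans have been studied in economics since the 1970s; see Skiba (1978). For regular variational problems without delay the picture is classical. Distinct optimal trajectories separate immediately, uniqueness is equivalent to differentiability of the value function, and an optimal trajectory meets no kink at an intermediate time (Cannarsa and Frankowska, 1991; Cannarsa and Sinestrari, 2004). These facts rest on uniqueness for the Hamiltonian ODE. With delay the optimality system has both retarded and advanced terms, and that argument is lost.

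**A short account of the literature** For concave delay problems, directional differentiability of the value function was proved by Federico et al. (2010) and, with distributed delay in the control, by Federico and Tacconi (2014). Without concavity, Continelli and Pignotti (2023) and Jiang et al. (2026) prove semiconcavity for minimization problems with delay in the state. The latter also relate the costate to the superdifferential. Caulkins et al. (2010) and Winkler (2011) identify delay models that reduce to ODEs, and Winkler points out that coupling in the objective obstructs the reduction. To our knowledge the waiting time has not been studied, and generic uniqueness was not known for nonconcave vintage models.

Upper bounds for the controllability time of delay systems are known (Yamamoto, 1989; Fueyo, 2024). Our inequality $\tau_*\le R$ is of that type. The new part of Theorem 4.6 is the lower bound for arbitrary measures.

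**The method and its economic reading** The upper bound on the waiting time comes from Titchmarsh's convolution theorem, applied to the difference of two costates. The lower bound comes from the Beurling–Malliavin theorem, which yields solutions of a convolution equation that vanish on a long interval. For interior plans in a vintage model the conclusion is simple: the choice can be postponed for almost one machine lifetime, but never for a whole one, whatever the depreciation schedule.

**The plan of the paper** Section 2 recalls the models and Section 3 states the problem. Section 4 gives the Hilbert space formulation and studies $\tau_*$. Section 5 bounds the waiting time. Section 6 shows that the bound is sharp and that interiority is needed. The proofs are in Appendix A.

## 2 Economic and demographic models

### 2.1 Vintage models

In a vintage model the stock is
$$y(s)=\int_0^R G(r)u(s-r)\,dr,$$
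where $u$ is investment. The schedule $G\ge0$ has bounded variation and its support ends at the scrapping age $R$. Thus $\dot y=G'*u$, with $G'$ a measure, and only the control is delayed.

The AK model of Boucekkine et al. (2005) has $G=1_{[0,R)}$ and the constraint $0\le u\le ay$. The obsolescence model recalled by Fabbri (2006) has $G(r)=\Omega(e^{-\delta r}-e^{-\delta R})$. In the demographic model recalled there, $G$ is a survival probability restricted to working ages.

A typical running objective covered here is
$$e^{-\rho s}\big[U(F(y)-u)+W(y)\big],\qquad U''<0<F',$$
with $U,F,W\in C^2(\mathbb R)$. Neither $F$ nor $W$ has to be concave. A CRRA utility must be smoothed near zero consumption.

### 2.2 Time to build

The equation $\dot y(s)=ay(s-R)+u(s)$, where $a>0$ and $-u$ is consumption, has delay in the state only. Here no coupling in the objective will be needed.

## 3 The Problem

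### 3.1 The delay state equation

Let $n,b$ be finite signed measures on $[0,R]$, where $R>0$ and $b\neq0$. The state equation is
$$\dot y(s)=N(y_s)+B(u_s)=\int y(s-r)\,n(dr)+\int u(s-r)\,b(dr).$$
The two memories are $R_N=\max(\operatorname{supp}n\cup\{0\})$ and $R_B=\max\operatorname{supp}b$.

**Hypothesis 3.1.** *$R=\max(R_N,R_B)$ and $d:=|R_B-R_N|>0$.*

The *impulse response* $G$ is the solution of $G'=n*G+b$ that vanishes on $(-\infty,0)$. It is nonzero and locally of bounded variation.

### 3.2 The target functional

For $0\le t<T<\infty$ the planner maximizes
$$J=\int_t^T L(s,y(s),u(s))\,ds+h(y(T)).$$

**Hypothesis 3.2.** *$h\in C^2(\mathbb R)$. The function $L$ and its derivatives in $(y,u)$ up to order two are continuous on $[0,T]\times\mathbb R^2$, and $L_{uu}<0$. If $R_B>R_N$, then $L_{yu}$ never vanishes.*

### 3.3 The constraints

**Hypothesis 3.3.** *$\Gamma_-,\Gamma_+\in C^2(\mathbb R)$ are Lipschitz.*

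**Definition 3.4.** *A control $u\in L^2(t,T)$ is* admissible *if $u(s)$ lies between $\Gamma_-(y(s))$ and $\Gamma_+(y(s))$ for a.e. $s$. It is* interior *if it lies strictly between them a.e. The* waiting time *of two distinct controls is the largest $\tau\geq0$ such that they agree a.e. on $(t,t+\tau)$.*

Hypotheses 3.1–3.3 are in force throughout.

### 3.4 The main technical difficulties

Equality of states and costates at one instant does not automatically propagate, because the optimality system is of mixed type. Moreover $b$ may be arbitrarily degenerate at $R$, so the adjoint equation cannot in general be solved forward in time. Finally, the examples must be globally optimal, which first order conditions do not ensure.

**Remark 3.5.** Neither the coupling condition nor $R_N\ne R_B$ can simply be dropped. Take $n=0$, $b=\delta_0-\delta_R$, zero history, $\Gamma_\pm=\pm2/R$, $t=0$, $T>R$ and
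$$L=-\frac{u^2}2,\qquad h(y)=\frac{y^2}{2R}-(y^2-1)^2.$$
Since $y(T)=\int_{T-R}^Tu$, the Cauchy–Schwarz inequality shows that the optimal controls are $\pm R^{-1}1_{[T-R,T]}$. They are interior, and their waiting time $T-R$ can be arbitrarily large. Using $u+y$ as the control gives the same example with $L_{yu}=1$ and $n=-b$.

## 4 The problem in Hilbert spaces

We use the structural state of Vinter and Kwong (1981); see Bensoussan et al. (1992, Chapter 4). For $x=(x^0,x^1)\in M^2=\mathbb R\times L^2(-R,0)$ the equation is
$$\dot y(s)=(n*y)(s)+(b*u)(s)+x^1(t-s),\qquad y(t)=x^0. \tag{1}$$
Here $y,u$ are extended by zero before $t$, and $x^1$ by zero outside $(-R,0)$. Then $y=y_x+G*u$, where $x\mapsto y_x\in H^1(t,T)$ is linear and bounded. The state at time $s$ is $x(s)=(y(s),x^1(s))$, where
$$x^1(s)(-r)=\big(n*(y1_{[t,s]})+b*(u1_{[t,s]})\big)(s+r)+x^1(t-s-r),\qquad 0<r<R.$$
The value function $V(t,x)$ is the supremum of $J$ over the admissible controls.

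**Notation 4.1.** For a function $\mu$ of time we put
$$P\mu(s)=\mu'(s)+\int\mu(s+r)\,n(dr),\qquad Q\mu(s)=\int\mu(s+r)\,b(dr),$$
and $[\mu]_s=(\mu(s),\mu(s-\cdot))\in M^2$. The operators $P,Q$ are convolutions, so they act on distributions and commute. For a distribution $f$ we write $\ell(f)=\inf\operatorname{supp}f$, with $\ell(0)=+\infty$.

**Lemma 4.2.** *If $\mu\in L^2(t,s+R)$ is absolutely continuous on $[t,s]$, every solution of (1) satisfies*
$$\langle[\mu]_s,x(s)\rangle-\langle[\mu]_t,x\rangle=\int_t^s(yP\mu+uQ\mu). \tag{2}$$

*Proof.* See Appendix A. □

**Definition 4.3.** *For $\tau>0$, $\mathcal R_\tau\subset M^2$ is the closure of the set of states reached from $0$ in time $\tau$ by unconstrained $L^2$ controls. These subspaces increase with $\tau$. We call $\mathcal R_\infty$ the closure of their union and set*
$$\tau_*=\inf\{\tau>0:\mathcal R_\tau=\mathcal R_\infty\}.$$

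We say that $\mu\in L^2_{loc}(\mathbb R)$ is *free before $\sigma$* if it is locally absolutely continuous on $(-\infty,\sigma]$ and $P\mu=0$ on $(-\infty,\sigma)$. This is a DDE in reversed time. Hence $[\mu]_\sigma\in M^2$ can be prescribed arbitrarily, and it determines $\mu$ before $\sigma$. For such $\mu$ and $0<\tau\le\infty$, identity (2) gives
$$[\mu]_\sigma\perp\mathcal R_\tau\iff Q\mu=0\text{ on }(\sigma-\tau,\sigma). \tag{3}$$

**Lemma 4.4.** *Let $\mu$ be free before $\sigma$.*

*(i) If $[\mu]_\sigma\perp\mathcal R_\infty$, then $\ell(P\mu),\ell(Q\mu)\ge\sigma$ and $\ell(P\mu)-R_B=\ell(Q\mu)-R_N$.*

*(ii) If $\mu$ is absolutely continuous near $\sigma$ and $[\mu]_\sigma\perp\mathcal R_R$, then $[\mu]_\sigma\perp\mathcal R_\infty$.*

*Proof.* See Appendix A. □

The next statement replaces forward solvability of the adjoint equation.

**Proposition 4.5.** *Let $\gamma$ be a real distribution with compact support and $\ell(\gamma)=0$, and let $0<\varepsilon<\Lambda$. There are real $\nu,\psi\in C_c^\infty(\mathbb R)$ such that*
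$$\ell(\nu)=\ell(\psi)=0,\qquad\operatorname{supp}\psi\subset[0,\varepsilon],\qquad\gamma*\nu=\psi\ \text{ on }(-\infty,\Lambda).$$

*Proof.* See Appendix A. □

Since $R_N\ne R_B$, the support of the kernel of $P+Q$ begins exactly at $-R$. So for all $0<\varepsilon<\Lambda$ there are real $\nu,\psi\in C_c^\infty$ with
$$\ell(\nu)=R,\quad\ell(\psi)=0,\quad\operatorname{supp}\psi\subset[0,\varepsilon],\quad(P+Q)\nu=\psi\ \text{ on }(-\infty,\Lambda). \tag{4}$$

**Theorem 4.6.** *We have $d\le\tau_*\le R$. In particular $\tau_*=R$ if $R_N=0$ or $R_B=0$.*

*Proof.* See Appendix A. □

## 5 A deadline for the choice

### 5.1 Preliminary facts

The following proposition adapts standard arguments (see Cannarsa and Sinestrari, 2004).

**Proposition 5.1.** *Fix $t<T$ and $x\in M^2$.*

*(i) An optimal control exists. If $x_k\to x$ and $u_k$ is optimal at $(t,x_k)$, a subsequence converges in $L^2$ to a control optimal at $(t,x)$, and the corresponding $y_k$ converge uniformly.*

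*(ii) $V(t,\cdot)$ is Lipschitz and semiconvex on balls.*

*(iii) Every interior optimal control has a costate $\lambda$, Lipschitz on $[t,T]$ and zero on $(T,\infty)$, such that*
$$P\lambda=-L_y(s,y,u),\quad Q\lambda=-L_u(s,y,u)\ \text{ a.e. on }(t,T),\qquad\lambda(T)=h'(y(T)). \tag{5}$$
*If $V(t,\cdot)$ is Gateaux differentiable at $x$, its gradient is $[\lambda]_t$.*

*(iv) If the optimal control is unique and interior, $V(t,\cdot)$ is Fréchet differentiable at $x$.*

*(v) If each optimal control at $(t,x)$ satisfies $\Gamma_-(y)+\varepsilon\le u\le\Gamma_+(y)-\varepsilon$ for some $\varepsilon>0$, then all optimal controls at nearby states are interior.*

*Proof.* See Appendix A. □

### 5.2 The waiting time and the kinks of the value function

**Theorem 5.2.** *The waiting time $\tau$ of two distinct interior optimal controls at $(t,x)$ satisfies $\tau\le\tau_*$ and $\tau<R$.*

*Proof.* See Appendix A. □

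Let $\mathcal I_t$ be the set of states $x$ such that every optimal control at $(t,x)$ is interior.

**Theorem 5.3.** *(i) For $x\in\mathcal I_t$ the following are equivalent: the optimal control is unique; $V(t,\cdot)$ is Gateaux differentiable at $x$; $V(t,\cdot)$ is Fréchet differentiable at $x$.*

*(ii) The states in $\mathcal I_t$ with several optimal controls are covered by countably many Lipschitz hypersurfaces. In particular they form a meagre subset of $M^2$.*

*(iii) Let $x\in\mathcal I_t$ and let $x(\cdot)$ be an optimal trajectory. Then $V(s,\cdot)$ is Fréchet differentiable at $x(s)$ for every $s\in(t+\tau_*,T)$.*

*Proof.* See Appendix A. □

**Remark 5.4.** In (iii) the gradient is $[\lambda]_s$. For $s\le T-R$ it belongs to the space $D(A^*)$ on which Fabbri (2006) defines the Hamiltonian, and $B(\nabla V)=Q\lambda(s)$. By (5), for a.e. $s\in(t+\tau_*,T-R)$ the optimal control is the unique maximizer of $v\mapsto vB(\nabla V(s,x(s)))+L(s,y(s),v)$. So after the deadline the closed loop relation holds with a classical gradient.

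## 6 A sharpness result

In this section $G\ge0$, as in the models of Section 2, and $t=0$. The constant $T_0$, defined in Appendix A, depends only on $n$ and $b$.

**Theorem 6.1.** *Assume $G\geq0$, $T\ge T_0$ and $0\le\tau<\tau_*$. Let $\bar x$ be a state from which some continuous control $\bar u$ satisfies $\Gamma_-(\bar y)<\bar u<\Gamma_+(\bar y)$ on $[0,T]$. There is an objective satisfying Hypothesis 3.2, with $L_{yu}>0$ and $h=0$, that has exactly two optimal controls at $(0,\bar x)$. Both are interior and their waiting time is $\tau$.*

*Proof.* See Appendix A. □

By Theorem 5.3(i), the common part of the two trajectories consists of kinks of $V$. Theorems 4.6, 5.2 and 6.1 together answer our question.

**Corollary 6.2.** *Let $G$, $T$ and $\bar x$ be as in Theorem 6.1, and let the objective range over Hypothesis 3.2. The supremum of the waiting times of distinct interior optimal controls at $(0,\bar x)$ is $\tau_*$. If $R_N=0$ or $R_B=0$, the set of these waiting times is exactly $[0,R)$.*

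A binding irreversibility constraint, however brief, can reopen the choice.

**Theorem 6.3.** *Assume $G\ge0$, $R_B>R_N$ and $\Gamma_-\equiv0$. Let $0<\varepsilon<\min(\alpha,d)$, $T\ge\alpha+T_0$ and $\Pi=[\alpha-\varepsilon,\alpha+\varepsilon]$. Suppose that the admissible controls at $(0,\bar x)$ are nonnegative, and that one of them, $\bar u$, is continuous, vanishes exactly on $\Pi$ and satisfies $\bar u<\Gamma_+(\bar y)$ on $[0,T]$.*

*Then there are an objective satisfying Hypothesis 3.2 and a ball $\mathcal O\subset M^2$ centred at $\bar x$ such that:*

*(i) every $x\in\mathcal O$ has exactly two optimal controls, and their waiting time is $\alpha+d$;*

*(ii) their constraints are slack outside $[\alpha-2\varepsilon,\alpha+2\varepsilon]$;*

*(iii) $V(0,\cdot)$ is Fréchet differentiable on $\mathcal O$.*

*Proof.* See Appendix A. □

**Remark 6.4.** In the AK model with a constant positive investment history and $2\varepsilon<R$, one can take $\bar u=\theta(s)a\bar y$, where $\theta:[0,T]\to[0,1/2]$ is continuous and vanishes exactly on $\Pi$. The two plans then separate one lifetime after the pause.

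**Remark 6.5.** The objectives constructed depend on time. We do not know which waiting times occur for autonomous discounted objectives, nor whether $\tau_*$ can be attained when $\tau_*<R$.

## A Appendix: Proofs

We use four classical results. The Hardy spaces are those of the upper half-plane $\mathbb C_+$. We write $\hat f(z)=\int f(s)e^{isz}ds$ and call $\operatorname{supp}f$ the spectrum of $\hat f$.

- **(T)** If $f,g$ are distributions, $f$ has compact support and $\ell(g)>-\infty$, then $\ell(f*g)=\ell(f)+\ell(g)$. This is the Titchmarsh–Lions theorem (Hörmander, 1983, Theorem 4.3.3, after truncating $g$).
- **(BM)** If $\omega\ge0$ is Lipschitz and $\int\omega(x)(1+x^2)^{-1}dx<\infty$, then for every $\varepsilon>0$ some nonzero $\Psi\in L^2(\mathbb R)$ with spectrum in $[0,\varepsilon]$ satisfies $|\Psi|\le e^{-\omega}$ (Beurling and Malliavin, 1962; Mashreghi et al., 2006).
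- **(BD)** Let $v\ge0$ be superharmonic in $\mathbb C_+$ and $\delta>0$. If $v\ge\delta\operatorname{Im}z$ on a Borel set $E$ with $\iint_E(1+|z|)^{-2}=\infty$, then $v\ge\delta\operatorname{Im}z$ everywhere (Beurling, 1965; Dahlberg, 1976). This is Theorem 1.1 in Kim et al. (2012), after the map $z\mapsto-1/z$.
- **(W)** If $\Psi,F_1,F_2\in H^\infty$ and $|\Psi|\le|F_1|+|F_2|$ in $\mathbb C_+$, then $\Psi^3=A_1F_1+A_2F_2$ with $A_1,A_2\in H^\infty$. This is Wolff's theorem (Garnett, 1981, Chapter VIII).

**Proof of Lemma 4.2:**

Let $f=n*(y1_{[t,s]})+b*(u1_{[t,s]})+x^1(t-\cdot)$. It equals $\dot y$ on $(t,s)$ and $x^1(s)(s-\cdot)$ on $(s,s+R)$. Compute $\int_t^{s+R}\mu f$ from this description, integrating by parts on $(t,s)$. Compute it again from the definition of $f$, using Fubini's theorem. Equating the results gives (2). □

**Proof of Lemma 4.4:**

(i) The first claim follows from (3). The kernels of $P$ and $Q$ have supports beginning at $-R_N$ and $-R_B$. Apply (T) to $Q(P\mu)=P(Q\mu)$.

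(ii) The function $q=Q\mu\in L^2_{loc}$ vanishes on $(\sigma-R,\sigma)$. The distribution $Pq=Q(P\mu)$ vanishes on $(-\infty,\sigma-R)$ and is locally integrable on a slightly larger half-line. So $q$ is locally absolutely continuous on that half-line, is free before $\sigma-R$, and has $[q]_{\sigma-R}=0$. Hence $q=0$ on $(-\infty,\sigma)$, and (3) applies. □

**Proof of Proposition 4.5:**

In this proof $z=x+iy$ is a complex variable. Convolving $\gamma$ with a test function whose support begins at $0$, we may assume $\gamma\in C_c^\infty$ and $\|\gamma\|_1\le1$.

It is enough to find, whenever $13\varepsilon<\Lambda$, smooth complex functions $\nu$ supported in $[0,\infty)$ and $\psi\ne0$ supported in $[0,13\varepsilon]$ such that $\gamma*\nu=\psi$ on $(-\infty,\Lambda)$. Indeed we can then take real or imaginary parts, note that $\ell(\nu)=\ell(\psi)$ by (T), translate, and cut $\nu$ off.

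Let $F=\hat\gamma$, so that $|F|\le1$ in $\mathbb C_+$. We will construct $\Psi\neq0$ with spectrum in $[0,4\varepsilon]$ such that
$$|\Psi(z)|\le|F(z)|+e^{-\Lambda y}\qquad(z\in\mathbb C_+). \tag{6}$$
Fix a Schwartz function $k$ with integral $1$ and spectrum in $[-\varepsilon,\varepsilon]$. Fix $\delta>0$ with $32\delta\le\varepsilon$ and $8\delta\int|xk(x)|dx\le1/2$.

*Step 1: a Lipschitz curve.* Since $F$ is entire and $\ell(\gamma)=0$, its inner factor is a Blaschke product. Call its zeros $z_j=x_j+iy_j$. Then
$$-\log|F(z)|=\frac y\pi\int\frac{-\log|F(\xi)|}{|z-\xi|^2}\,d\xi+\sum_jg_j(z),\qquad\frac{2yy_j}{|z-\bar z_j|^2}\le g_j(z)\le\frac{2yy_j}{|z-z_j|^2}, \tag{7}$$
where $g_j(z)=\log|(z-\bar z_j)/(z-z_j)|$. Put
$$H(x,y)=\frac1\pi\int\frac{-\log|F(\xi)|}{(|x-\xi|+y)^2}\,d\xi+\sum_j\frac{2y_j}{(|x-x_j|+y+y_j)^2}.$$
This function is finite and continuous for $y>0$, decreases to $0$ as $y\to\infty$, and satisfies $H(x',y+|x-x'|)\le H(x,y)$. Therefore
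$$\omega(x)=\min\{y\ge1:H(x,y)\le\delta\}$$
is $1$-Lipschitz.

On $E=\{1<y<\omega(x)\}$, (7) gives $-\log|F|\ge yH\ge\delta y$. This cannot hold on all of $\mathbb C_+$, because it would imply $\ell(\gamma)\ge\delta$. By (BD), $\iint_E(1+|z|)^{-2}<\infty$. Since $1+|z|\le C(1+|x|)$ on $E$, we obtain $\int\omega(x)(1+x^2)^{-1}dx<\infty$.

*Step 2: splitting the zeros.* Let $\Theta$ be the Blaschke product of the zeros with $y_j\ge\omega(x_j)$. For such a zero and real $x$ we have $\omega(x)\le y_j+|x-x_j|$, so $(|x-x_j|+\omega(x)+y_j)^2\le8|x-z_j|^2$. Summing over these zeros,
$$|\Theta'(x)|=\sum\frac{2y_j}{|x-z_j|^2}\le8H(x,\omega(x))\le8\delta. \tag{8}$$

Now let $y\ge3\omega(x)$ and let $z_j$ be one of the other zeros. Then $y_j<y/3+|x-x_j|$, so $D:=|x-x_j|+|y-y_j|\ge2y/3$. It follows that
$$|x-x_j|+y+y_j\le D+2y\le4\sqrt2\,|z-z_j|.$$
Thus (7) gives
$$-\log|F(z)/\Theta(z)|\le32yH(x,y)\le\varepsilon y\qquad\text{if }y\ge3\omega(x). \tag{9}$$

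*Step 3: the zeros above the curve.* We use a Toeplitz operator, in the spirit of Makarov and Poltoratski (2010). By (8), $|\bar\Theta-\bar\Theta*k|\le1/2$ on $\mathbb R$. Also $e^{i\varepsilon x}(\bar\Theta*k)\in H^\infty$. So for $\phi\in H^2$ the component of $e^{i\varepsilon x}\bar\Theta\phi$ orthogonal to $H^2$ has norm at most $\|\phi\|/2$. The Toeplitz operator with symbol $e^{i\varepsilon x}\bar\Theta$ is therefore bounded below, and its adjoint is onto.

Choose $\phi\in H^2$ such that the projection of $e^{-i\varepsilon x}\Theta\phi$ on $H^2$ is nonzero and has spectrum in $[0,\varepsilon]$. Then $\Psi_1=\Theta\phi\neq0$ has spectrum in $[0,2\varepsilon]$. It is thus bounded on $\mathbb R$, so $\phi\in H^\infty$. After scaling, $|\Psi_1|\le|\Theta|$ in $\mathbb C_+$.

*Step 4: the region below the curve.* By (BM) there is $\Psi_2\ne0$ with spectrum in $[0,\varepsilon]$ and $|\Psi_2|\le e^{-60\Lambda\omega}$ on $\mathbb R$. Let $y\le3\omega(x)$. On the interval $|\xi-x|\le\omega(x)/2$ we have $\omega(\xi)\ge y/6$. The harmonic measure of this interval at $z$ is at least $\frac2\pi\arctan\frac16>\frac1{10}$. Hence $|\Psi_2(z)|\le e^{-\Lambda y}$. Together with (9), this proves (6) for $\Psi=e^{i\varepsilon z}\Psi_1\Psi_2$.

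*Step 5: division.* By (W), $\Psi^3=A_1F+A_2e^{i\Lambda z}$. Take $0\ne\chi\in C_c^\infty(0,\varepsilon)$ and define $\hat\psi=\Psi^3\hat\chi$ and $\hat\nu=A_1\hat\chi$. Both belong to $H^2$ and decrease rapidly on $\mathbb R$. So $\psi$ and $\nu$ are smooth with the required supports, and $\psi-\gamma*\nu$ is supported in $[\Lambda,\infty)$. □

**Proof of Theorem 4.6:**

Let $\tau>R$ and $p\perp\mathcal R_\tau$. Take $\mu$ free before $0$ with $[\mu]_0=p$. By (3) and Lemma 4.4(ii) at $\sigma=R-\tau$, we have $Q\mu=0$ on $(-\infty,0)$. So $p\perp\mathcal R_\infty$, and $\tau_*\le R$.

Next take (4) with $\varepsilon<d<\Lambda$. By (T), one of $\ell(P\nu),\ell(Q\nu)$ equals $d$. Since $P\nu=-Q\nu$ on $(\varepsilon,\Lambda)$, both functions vanish on $(\varepsilon,d)$ and both have $d$ in their support. Let $\mu$ equal $\nu$ on $[\varepsilon,\infty)$ and be free before $d$. By (3), $[\mu]_d\perp\mathcal R_{d-\varepsilon}$. If also $[\mu]_d\perp\mathcal R_\infty$, then $\ell(P\mu)=\ell(Q\mu)=d$, which contradicts Lemma 4.4(i). Hence $\tau_*\ge d-\varepsilon$ for every small $\varepsilon$. □

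**Proof of Proposition 5.1:**

Put $\Gamma(y,\theta)=(1-\theta)\Gamma_-(y)+\theta\Gamma_+(y)$. The admissible controls are the functions $u=\Gamma(y,\theta)$, where $\theta:[t,T]\to[0,1]$ is measurable and $y$ is the unique solution of $y=y_x+G*\Gamma(y,\theta)$. Call the payoff $\hat J(x,\theta)$.

Apply Gronwall's lemma to this equation and to its first two derivatives in $x$. For $x$ in a ball, and uniformly in $\theta$, it bounds $u$ in $L^\infty$, $y$ in $H^1$, and the first two derivatives of $\hat J(\cdot,\theta)$. This proves (ii).

(i) Let $x_k\to x$ and let $u_k$ be admissible at $(t,x_k)$ with $J(x_k,u_k)\to V(t,x)$. Along a subsequence $u_k\rightharpoonup u$ and $y_k\to y$ uniformly, and $u$ is admissible at $(t,x)$. Since $L_{uu}\le-2c<0$ on the relevant compact set,
$$J(x_k,u_k)\le J(x,u)+\int L_u(s,y,u)(u_k-u)-c\|u_k-u\|_2^2+o(1).$$
So $u$ is optimal and $u_k\to u$ in $L^2$.

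(iii) For any $(x,\theta)$, let $\lambda$ solve the linear backward equation
$$P\lambda+L_y+\Gamma_y(Q\lambda+L_u)=0\ \text{ on }(t,T), \tag{10}$$
with $\lambda(T)=h'(y(T))$ and $\lambda=0$ after $T$. Apply (2) to the linearized state equation. The derivative of $\hat J$ in the direction $(\xi,\vartheta)$ is then
$$\langle[\lambda]_t,\xi\rangle+\int_t^T(Q\lambda+L_u)\Gamma_\theta\vartheta. \tag{11}$$
At an interior optimum $0<\theta<1$ and $\Gamma_\theta\ne0$ a.e. Hence $Q\lambda+L_u=0$, and (5) follows. The last claim holds because $\hat J(\cdot,\theta)$ touches $V(t,\cdot)$ from below at $x$.

(iv) Take $x_k,u_k,u$ as in statement (i), with $u$ interior. Then $\theta_k\to\theta$ in measure, so the solutions of (10) satisfy $\lambda_k\to\lambda$ uniformly. In
$$\hat J(x_k,\theta)-\hat J(x,\theta)\le V(t,x_k)-V(t,x)\le\hat J(x_k,\theta_k)-\hat J(x,\theta_k)$$
both outer terms equal $\langle[\lambda]_t,x_k-x\rangle+o(|x_k-x|)$. If $u$ is unique, $\lambda$ does not depend on the subsequence, and (iv) follows.

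(v) Take the same sequences. The functions $Q\lambda_k+L_u(s,y_k,\Gamma_-(y_k))$ converge in $L^\infty$ to $L_u(s,y,\Gamma_-(y))-L_u(s,y,u)$, which has a positive lower bound. Also $\Gamma_\theta>0$ along $y_k$ for large $k$. By (11) and optimality, $\{\theta_k=0\}$ is then a null set. The same argument applies to $\{\theta_k=1\}$. □

**Proof of Theorem 5.2:**

Let $u_1,u_2$ be the two controls, $\sigma=t+\tau<T$ and $\mu=\lambda_1-\lambda_2$. By (5), $P\mu=Q\mu=0$ on $(t,\sigma)$. Extend $\mu$ to the left of $t$ so that it is free before $\sigma$. We claim that
$$[\mu]_\sigma\not\perp\mathcal R_\infty. \tag{12}$$

Suppose otherwise, and let $I=(\sigma,\min(\sigma+d,T))$. If $R_B>R_N$, Lemma 4.4(i) gives $\ell(P\mu)\ge\sigma+d$. Hence
$$L_y(s,y_1,u_1)=L_y(s,y_2,u_2)\quad\text{a.e. on }I.$$
If $R_N>R_B$, it gives $\ell(Q\mu)\ge\sigma+d$, and the same equality holds for $L_u$. In the first case $L_{yu}\ne0$ and in the second $L_{uu}\ne0$. All the variables are bounded, so in both cases
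$$|u_1(s)-u_2(s)|\le C|y_1(s)-y_2(s)|\le C'\int_\sigma^s|u_1-u_2|\quad\text{a.e. on }I.$$
By Gronwall's lemma $u_1=u_2$ on $I$, against the definition of $\tau$. This proves (12).

We may assume $\tau>0$. By (3), $[\mu]_\sigma\perp\mathcal R_\tau$. So (12) gives $\mathcal R_\tau\ne\mathcal R_\infty$, whence $\tau\le\tau_*$. Since $\mu$ is absolutely continuous near $\sigma<T$, Lemma 4.4(ii) excludes $\tau\ge R$. □

**Proof of Theorem 5.3:**

(i) In view of Proposition 5.1(iv), it remains to deduce uniqueness from Gateaux differentiability. Suppose there are two optimal controls and take $\mu,\sigma$ as above. By Proposition 5.1(iii), $[\mu]_t=0$. So $\mu=0$ on $(-\infty,t+R)$ and $Q\mu=0$ on $(-\infty,t)$. As $Q\mu=0$ on $(t,\sigma)$ too, (3) contradicts (12).

(ii) A continuous convex function on an open convex subset of a separable Banach space is Gateaux differentiable outside countably many Lipschitz hypersurfaces (Zajíček, 1979). Combine this with (i) and Proposition 5.1(ii).

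(iii) Follow the given control up to time $s$, and then any control optimal at $(s,x(s))$. By Bellman's principle the result is optimal at $(t,x)$, hence interior. By Theorem 5.2 it equals the given control. Now apply Proposition 5.1(iv) at $(s,x(s))$. □

**A construction for Theorems 6.1 and 6.3:**

Since $G\geq0$ is nonzero and locally of bounded variation, it is positive on some interval $(r_1,r_2)$. Its convolution power $G^{*j}$ is positive on $(jr_1,jr_2)$. So the locally bounded function $K=\sum_{j\ge1}G^{*j}$ is positive on some half-line $[T_1,\infty)$. Set
$$T_0=T_1+2R+3,\qquad S=T-R-1.$$

In Theorem 6.1 put $\Pi=\emptyset$. In Theorem 6.3 put $\tau=\alpha+d$, so that $\Pi\subset(0,\tau)$. In both cases $S\ge\tau+T_1+2$. Suppose we have a smooth $\mu$ vanishing on $[T,\infty)$, and a smooth $\pi$ supported in the interior of $\Pi$, such that
$$\begin{gathered}(P+Q)\mu=\pi\ \text{ on }[0,S],\\ c:=Q\mu-\pi\ \text{ vanishes on }[0,\tau]\text{ but on no }[0,\tau']\text{ with }\tau'>\tau.\end{gathered} \tag{13}$$
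We build an objective with exactly two optimal controls at $(0,\bar x)$. From now on functions are restricted to $[0,T]$.

Put $w=\pi-(P+Q)\mu$, which vanishes on $[0,S]$. If $\eta$ solves (1) with initial state $\xi$ and control $\zeta$, then (2) reads
$$\int_0^T[w\eta-c(\zeta-\eta)]=\langle[\mu]_0,\xi\rangle+\int_0^T\pi\zeta. \tag{14}$$

*Step 1: the two plans.* Changing the sign of $(\mu,\pi)$ if necessary, $c>0$ on a subinterval of $(\tau,\tau+1)$. Let $\beta\ge0$ be a nonzero test function supported there. Then $K*(\beta c)$ is continuous and positive on $[S-1,T]$. Put
$$m=\frac1{1+A\beta},\qquad z=K*(c/m),\qquad v=z+c/m,$$
with $A>0$ so large that $z>0$ on $[S-1,T]$. Then $z=G*v$. Like $c$, the continuous function $v$ vanishes on $[0,\tau]$ and on no longer initial interval.

Multiply $(\mu,\pi)$ by a small positive constant, keeping $m$ fixed. Then $\bar u\pm v$ are admissible and satisfy the same strict inequalities as $\bar u$. Their waiting time is $\tau$. Fix $z_0>0$ with $z\ge3z_0$ on $[S-1,T]$.

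*Step 2: the objective.* Choose smooth functions as follows:

- $\varrho$ is even, $\varrho(r)=|r|$ for $|r|\ge z_0$, and $0\le\varrho\le z_0$ otherwise;
- $\chi\ge0$ equals $0$ on $[0,S-1]$ and $1$ on $[S,T]$;
- $\varpi\ge0$ is supported in $\Pi$, and $\varpi\ge|\pi|+1$ on $\operatorname{supp}\pi$.

With $\tilde y=y-\bar y(s)$, $\tilde u=u-\bar u(s)$ and a constant $\kappa>0$, define $h=0$ and
$$L=-\frac m2(\tilde u-\tilde y)^2+w\varrho(\tilde y)-\kappa\chi\big(\varrho(\tilde y)-z\big)^2-\varpi\tilde u.$$
Hypothesis 3.2 holds, since $L_{yu}=-L_{uu}=m>0$.

Let $J^\pm$ be the functional obtained by replacing $\varrho(\tilde y)$ with $\pm\tilde y$. For an initial state $x$, write $\tilde u=\pm v+\zeta$ and $\tilde y=\pm z+\eta$, so that $\eta=y_{x-\bar x}+G*\zeta$. Expanding and using (14),
$$J^\pm=C_0\pm\Big(\langle[\mu]_0,x-\bar x\rangle+\int\pi\zeta\Big)-\Phi(x,\zeta), \tag{15}$$
where
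$$C_0=\int\Big(wz-\frac{c^2}{2m}\Big),\qquad\Phi(x,\zeta)=\int\Big[\frac m2(\zeta-\eta)^2+\kappa\chi\eta^2+\varpi\zeta\Big].$$
In particular $J(\bar x,\bar u\pm v)=C_0$, whatever $\kappa$.

*Step 3: global optimality.* The admissible pairs at $(0,\bar x)$ are uniformly bounded, and the trajectories are equicontinuous. If $|\tilde y|\le z_0$ somewhere in $[S,T]$, then $\varrho(\tilde y)\le2z_0$ on a subinterval of $[S,T]$ of fixed length $l$. This gives $J\le C-\kappa lz_0^2$, with $C$ independent of $\kappa$. Fix $\kappa$ so that this bound is below $C_0$.

Along an optimal trajectory, $\pm\tilde y>z_0$ then holds on all of $[S,T]$ for one choice of sign. So $w\varrho(\tilde y)=\pm w\tilde y$ on $[0,T]$. Dropping the term with $\kappa$ and expanding as in (15), we get
$$J\le C_0-\int\Big[\frac m2(\zeta-\eta)^2+(\varpi\mp\pi)\zeta\Big].$$
On $\Pi$ we have $\zeta=u\ge0$, so the integrand is nonnegative. Optimality forces $\zeta=\eta=G*\zeta$, hence $\zeta=0$. The optimal controls at $(0,\bar x)$ are therefore exactly $\bar u\pm v$.

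**Proof of Theorem 6.1:**

It remains to obtain (13) with $\pi=0$. Choose $\varepsilon>0$ with $\tau+\varepsilon<\tau_*$, and $p\perp\mathcal R_{\tau+\varepsilon}$ with $p\not\perp\mathcal R_\infty$. Let $\mu_p$ be free before $0$ and zero after $R$, with $[\mu_p]_0=p$.

By (3), $q=1_{(-\infty,0)}Q\mu_p$ is nonzero and supported in $(-\infty,-\tau-\varepsilon]$. The distribution $f=(P+Q)\mu_p-q$ is supported in $[0,R]$. Take $\nu,\psi$ from (4) with $\Lambda=T$, and define the smooth function
$$\mu_0=\psi*\mu_p-\nu*f.$$
On $(-\infty,T)$ we have $(P+Q)\mu_0=\psi*q$. This function vanishes on $[-\tau,\infty)$. It is not identically zero, by (T) applied after a reflection.

Both $P\mu_p$ and $P\nu$ are supported in $[0,\infty)$. So $P\mu_0=0$ and $Q\mu_0=\psi*q$ on $(-\infty,0]$. Let
$$s_1=\sup\{s\ge0:Q\mu_0=0\text{ on }[-\tau,s]\}.$$
If $s_1\ge R$, then $\mu_0$ is free before $R$ and $[\mu_0]_R\perp\mathcal R_R$. Lemma 4.4(ii) would give $\psi*q=0$. Hence $s_1<R$.

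Let $\chi_0$ be smooth, equal to $1$ on $(-\infty,T-1]$ and to $0$ on $[T,\infty)$. Then $\mu(s)=\chi_0(s)\mu_0(s+s_1-\tau)$ satisfies (13) with $\pi=0$. □

**Proof of Theorem 6.3:**

Take (4) with $\varepsilon/2$ in place of $\varepsilon$ and $\Lambda=T$. With $\chi_0$ as above, put $\mu=\chi_0\,\nu(\cdot-\alpha)$ and $\pi=\psi(\cdot-\alpha)$. On $[0,S]$ we have $(P+Q)\mu=\pi$ and $c=-P\mu$. Also $\ell(P\mu)=\alpha+R-R_N=\tau$. So (13) holds and the construction applies. Moreover $[\mu]_0=0$, because $\ell(\mu)=\alpha+R$.

The functional $\Phi$ is jointly convex. It is strongly convex in $\zeta$, since $\zeta\mapsto\zeta-G*\zeta$ is invertible on $L^2(0,T)$. Let $\zeta_x$ minimize $\Phi(x,\cdot)$ over $\{\zeta\ge-\bar u\}$. On this set $\varpi\zeta\ge0$, and $\Phi(x,\zeta_x)\le\Phi(x,0)\to0$ as $x\to\bar x$. Hence $\zeta_x\to0$ in $L^2$, and the corresponding $\eta_x$ tends to $0$ uniformly.

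The gradient of $\Phi(x,\cdot)$ at $\zeta_x$ is $g_x=m\zeta_x+\varpi+e_x$, where
$$e_x(s)=-m(s)\eta_x(s)+\int_s^TG(r-s)\big[2\kappa\chi\eta_x-m(\zeta_x-\eta_x)\big](r)\,dr$$
tends to $0$ uniformly. Minimality means that $g_x\ge0$, with equality where $\zeta_x>-\bar u$. Equivalently,
$$\zeta_x=\max\{-\bar u,\,-(\varpi+e_x)/m\}.$$
Since $\bar u=0$ on $\Pi$ and $\varpi=0$ elsewhere, $|\zeta_x|\le|e_x|/m\to0$ uniformly. For $x$ near $\bar x$ it follows that:

- $\zeta_x=0$ and $g_x\ge|\pi|$ on $\operatorname{supp}\pi$;
- $g_x=0$ on $[\tau,T]$, which contains the support of $v$;
- the controls $u^\pm_x=\bar u\pm v+\zeta_x$ are admissible, satisfy (ii), and have $J=J^\pm$.

By (15), the gradient of $J^\pm$ at $u_x^\pm$ is $\pm\pi-g_x$. It is nonpositive, and it vanishes where $u_x^\pm>0$. So $u_x^\pm$ is the unique maximizer of the strictly concave functional $J^\pm$ over all nonnegative controls. Since $\pi\zeta_x=0$ and $[\mu]_0=0$, both maxima equal $C_0-\Phi(x,\zeta_x)$.

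By Proposition 5.1(i), for $x$ near $\bar x$ every optimal trajectory is uniformly close to $\bar y+z$ or to $\bar y-z$. Along it $\Gamma_+>0$, so the control is nonnegative, and $J$ equals $J^+$ or $J^-$ respectively. Hence the optimal controls are exactly $u_x^+$ and $u_x^-$. Their difference is $2v$, which proves (i) and (ii).

Finally, $V(0,x)=C_0-\min_{\zeta\ge-\bar u}\Phi(x,\zeta)$ is concave near $\bar x$. It is also continuous and semiconvex, so it is Fréchet differentiable there. □
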